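# THE WORST-CASE COST OF LEARNING FROM EXACT SHAPLEY CREDIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact Counterfactual Shapley credit is known to produce a harmful policy update at a suitably chosen parameter, even though it conserves credit and ranks actions correctly. We determine how much harm can accumulate during learning. With a Gaussian policy and any horizon $T\ge2$, the expected update can equal the negative policy gradient at every parameter, and the entire return can be lost. The known counterexample lies in a more restrictive class, with finitely many states, two actions and one logit shared by all states. For this class, with returns in $[0,1]$, we prove that the worst-case loss $L_T$ satisfies
$$1-L_T=\left(\frac{2e^{1-\gamma_E}+o(1)}{T}\right)^{T/4},$$
where $\gamma_E$ is Euler's constant. The bound allows stochastic transitions, intermediate rewards and counterfactual trajectories that rejoin the factual one. It is matched by deterministic tasks in which the return decreases from every initialization.

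## 1 INTRODUCTION

Counterfactual Shapley Credit Assignment (CSCA) scores a decision by replaying the episode with some actions redrawn, and then trains the policy with these scores as rewards (Li et al., 2026). Anonymous (2026, Theorem 1) showed that this can fail. For each horizon $T\ge2$, they give a task and one parameter at which the exact scores conserve credit and order actions correctly, while a small step along the expected update lowers the return.

That theorem says little about the outcome of training. In its example, the objective can fall at most $1/32$ below its initial value, although returns range over an interval of length $78$. One might therefore hope that good attribution keeps the damage small or temporary. We ask how large the damage can be when exact scores are recomputed at every policy the learner visits.

Our contributions are:

- **Exact reversal.** At every horizon $T\ge2$, the expected update of a Gaussian policy can be any prescribed matrix times the true gradient. In particular, learning can be gradient descent on the return (Theorem 1).
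- **A sharp loss law.** For the policy class of the original counterexample, we determine the worst-case loss, including the exponent $T/4$ and the constant $2e^{1-\gamma_E}$ (Theorem 2). This is our main result.
- **Failure from every initialization.** In that class, the update can be harmful at all parameters exactly when $T\ge3$. In our scalar counterexamples, sampled learning also converges almost surely to the worst return in the policy class.

## 2 Cross-Time Effects and Global Failure

### 2.1 A Reversed Gradient in Counterfactual Shapley

Draw two independent actions from $\mathcal N(\theta,1)$, let the second state record the first action, and pay
$$Y=\mathbf 1\{3A_1>4A_2\}.$$
The expected return is $J(\theta)=\Phi(-\theta/5)$, where $\Phi$ is the standard normal distribution function.

In units of $\Phi'(\theta/5)/5$, the two decisions contribute $3$ and $-4$ to the gradient. As we show next, the Shapley update retains all of the first contribution and half of the second. The gradient is $3-4=-1$ units, and the update is $3-2=+1$ unit, whatever the value of $\theta$.

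### 2.2 What Does the Expected Update Compute?

Consider transitions $S_{t+1}=G_t(S_t,A_t,\xi_t)$ with independent noise variables $\xi_t$. The return is $Y=\sum_{t=1}^T r_t(S_t,A_t,S_{t+1})$, with bounded rewards that absorb any discounting. A Markov policy $\pi_\theta$ has expected return $J(\theta)$, value functions $V_t,Q_t$, and scores $z_t=\nabla_\theta\log\pi_\theta(A_t\mid S_t)$. We write $H_t$ for the history before $A_t$. All policies below are Gaussian or logistic, so the usual score identities hold.

Given a factual trajectory $\tau$ and a set $Z\subseteq\{1,\dots,T\}$, the *replay* $(S'_t,A'_t)$ uses the same initial state and transition noise. It copies $A_t$ if $t\notin Z$ and $S'_t=S_t$. Otherwise it draws a fresh action from $\pi_\theta(\cdot\mid S'_t)$. Giving $\xi_t$ one independent coordinate per state–action pair recovers the CSCA rule with the current policy as reference.

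Let $Y^Z$ be the replay's return. The credits $\phi_t$ are the Shapley values (Shapley, 1953) of the game $Z\mapsto Y-\mathbb E[Y^Z\mid\tau]$. The expected return-to-go update is
$$h(\theta)=\mathbb E\Big[\sum_{t}z_t\sum_{j\ge t}\phi_j\Big].$$
Put $C_t=\mathbf 1\{S'_t=S_t\}$. Under $\mathbb P_u$, each position belongs to $Z$ independently with probability $u$.

**Proposition 1 (Agreement weights).** *Let $w_t=\int_0^1\mathbb P_u(C_t=1\mid H_t)\,du$. Then $1/t\le w_t\le1$, and*
$$\mathbb E[\phi_t\mid H_t,A_t]=w_t\big(Q_t(S_t,A_t)-V_t(S_t)\big),\tag{1}$$
$$h(\theta)=\sum_t\mathbb E[w_tz_tY]=\int_0^1\mathbb E_u\Big[Y\sum_tC_tz_t\Big]du.\tag{2}$$

Anonymous (2026) obtained the weight $1/t$ for replays that never rejoin the factual trajectory. The proof of the general identity is in Appendix A.1.

By (1), conditional mean credits always rank the actions at a reachable state as $Q_t$ does, ties included. If the dynamics and initial state are deterministic, the fully replaced replay is independent of $\tau$, so efficiency gives $\sum_t\phi_t=Y-J(\theta)$. Our counterexamples are all deterministic. **They therefore conserve credit and rank actions correctly at every parameter.**

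### 2.3 Correct Attribution Allows Total Failure

**Theorem 1 (Exact gradient reversal).** *Let $T\ge2$, let $M$ be a real $d\times d$ matrix, and let $R:\mathbb R^d\to[0,1]$ be measurable. Set $\Gamma=2M^\top-I$. There is a deterministic MDP of horizon $T$ with return $Y=R(\Gamma A_1+(I-\Gamma)A_2)$ in which the policy $\pi_\theta(\cdot\mid s)=\mathcal N(\theta,I)$ satisfies*
$$h(\theta)=M\nabla J(\theta)\qquad\text{for all }\theta\in\mathbb R^d.$$
*In particular, there is a task with $h=-J'$ and $J(\theta)=\Phi(-\theta/5)$. From any initial success probability in $(0,1)$, the flow $\dot\theta=h(\theta)$ decreases that probability strictly to zero.*

The proof is in Appendix A.1. It uses continuous actions, so we next return to the finite setting in which the failure was first found.

## 3 The Sharp Loss for a Shared Logit

### 3.1 The Worst-Case Loss

Let $\mathcal M_T$ consist of all finite MDPs with horizon $T$, actions $\{0,1\}$ and $Y\in[0,1]$ almost surely. As in the construction of Anonymous (2026), every state uses the policy
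$$\pi_\theta(1\mid s)=q=(1+e^{-\theta})^{-1}.$$
Define
$$L_T=\sup\big\{J(\theta(0))-J(\theta(s))\big\},$$
where the supremum runs over $\mathcal M_T$, all solutions of $\dot\theta=h(\theta)$, and all times $s\ge0$.

**Theorem 2 (Sharp worst-case loss).** *As $T\to\infty$,*
$$1-L_T=\left(\frac{2e^{1-\gamma_E}+o(1)}{T}\right)^{T/4}.\tag{3}$$
*Moreover, for every sufficiently large $T$, there is a deterministic MDP in $\mathcal M_T$ such that*
$$J'(\theta)<0<h(\theta)\ \text{ for all }\theta\in\mathbb R,\qquad J(-\infty)=1-\alpha_T,\qquad J(+\infty)=\alpha_T,$$
*where $\alpha_T$ also has the form of the right side of (3).*

Thus learning can turn a policy that almost never fails into one that almost never succeeds, without improving at any point. Equation (3) gives the limit on how extreme these two policies can be. Appendices A.2 and A.3 prove the bound for all MDPs, and Appendix A.4 gives the matching construction.

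### 3.2 Where Does the Rate Come From?

The following informal picture guides both proofs. Suppose that states record all past actions and that the action word $0^{T-k}1^k$ fails. Blame on its early zeros raises $q$, while blame on its late ones lowers $q$. For $q$ of order $T^{-1/2}$ and $k=\kappa T$, the net upward push is approximately
$$2\log\frac{q\sqrt T}{\zeta(\kappa)},\qquad \zeta(\kappa):=e^{-\gamma_E/2}\frac{\sqrt\kappa}{1-\kappa}.\tag{4}$$
Once $q$ exceeds $\zeta(\kappa)/\sqrt T$, penalizing this word makes it more likely.

This threshold limits how fast a small failure probability can grow. Failing words with half ones begin to push upward at the logit
$$\theta_*=\log\frac{\zeta(1/2)}{\sqrt T}=\frac12\log\frac{2e^{-\gamma_E}}{T}.$$
Such words have total probability $2^Te^{T\theta_*/2+o(T)}$ there. Before $\theta_*$, the failure probability can grow by a factor of at most $2^Te^{-T/4+o(T)}$. The quotient of these two quantities is the rate in (3).

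The main difficulty is to show that an MDP whose states merge cannot lower the threshold. We do this by exchanging the factual and replayed paths between a separation and the next meeting.

### 3.3 When Does Global Failure Occur?

The rate is asymptotic, but failure at all parameters needs only a short horizon.

**Proposition 2 (Minimal horizon).** *Some MDP in $\mathcal M_T$ has $h(\theta)J'(\theta)<0$ for every $\theta$ if and only if $T\ge3$.*

Sampling noise does not rescue the learner.

**Corollary 1 (Sampled updates).** *Consider the scalar task of Theorem 1, or a task constructed for Theorem 2 or Proposition 2. Let $\theta_{n+1}=\theta_n+\eta_n\widehat U_n$, where $\widehat U_n$ has conditional mean $h(\theta_n)$ and uniformly bounded conditional variance. Suppose the deterministic steps $\eta_n>0$ satisfy $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$. Then $J(\theta_n)\to\inf_\theta J(\theta)$ almost surely, from every initialization.*

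The single-episode update with exact credit meets these assumptions, since $|\phi_t|\le1$ and the scores have bounded second moments. Both proofs are in Appendix A.5.

## 4 Related Work

Reweighted policy updates can fail in other settings. Nota & Thomas (2020) give an example of convergence to a worst policy when the outer discount factor is dropped. Lee (2026) shows that shared rollout prefixes reweight decisions in group-relative updates, which can reverse a step when parameters are tied. Here the weights arise from Shapley replay and depend on both the policy and the dynamics.

Our proofs use several classical devices: the integral form of Shapley weights (Owen, 1972), the influence formula for biased product measures (Russo, 1981), and the exchange of paths at meeting times (Karlin & McGregor, 1959). Kalai & Lifshitz (2025) relate the Shapley values of a monotone Boolean function to its threshold width. Our construction also perturbs a threshold function, but its coalition game is defined by replay.

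The closest work is Anonymous (2026), which challenged the gradient-equivalence claim of Li et al. (2026), proved local failure, and proposed the correction RECAP. The observation that shared parameters can turn correctly ranked credit into a harmful update is theirs. Theorems 1 and 2 make their failure theorem global and determine its worst-case size.

## 5 Conclusion

Credit conservation and correct action rankings offer almost no protection over a training run. A Gaussian policy can lose its entire return in a two-step task. A single shared logit can lose all but $((2e^{1-\gamma_E}+o(1))/T)^{T/4}$ of the return range, and no more.

These are worst-case results with the current policy as reference. The sharp law concerns the expected flow for one shared logit, and we give no finite-horizon estimate of its $o(1)$ term. We do not analyze clipping or learned critics.

## AI USE STATEMENT

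An AI system produced this paper. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

No claim relies on experiments. The appendix contains all constructions and proofs.

## A Appendix

Logarithms are natural. We use $\operatorname{Ein}(y)=\int_0^y(1-e^{-v})\,dv/v$ and the standard identity
$$\operatorname{Ein}(y)=\log y+\gamma_E+\int_y^\infty e^{-v}\,\frac{dv}{v}\qquad(y>0).$$
Since $1-e^{-v}\ge v/(1+v)$, we also have $\operatorname{Ein}(y)\ge\log(1+y)$.

### A.1 The Expected Update and Exact Reversal

**Proof of Proposition 1.** Let $\mathcal F_t$ contain $S_1$ and all randomness used before step $t$. Given $\mathcal F_t$, the action $A'_t$ has law $\pi_\theta(\cdot\mid S'_t)$, whether it is copied or redrawn. By backward induction, the replay's remaining reward has conditional mean $V_t(S'_t)$.

Now condition on $A_t$ as well. This mean becomes $Q_t(S_t,A_t)$ if the action is copied, and stays $V_t(S'_t)$ otherwise. For $t\notin Z$, couple the replays for $Z$ and $Z\cup\{t\}$ so that they coincide before step $t$. Then
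$$\mathbb E[Y^Z-Y^{Z\cup\{t\}}\mid\mathcal F_t,A_t]=C_t\big(Q_t(S_t,A_t)-V_t(S_t)\big).$$
The Shapley weight of $Z$ is $\int_0^1u^{|Z|}(1-u)^{T-1-|Z|}du$, and $A_t$ is independent of $C_t$ given $H_t$. Averaging proves (1). The states agree if no earlier position lies in $Z$, so $w_t\ge\int_0^1(1-u)^{t-1}du=1/t$.

Equation (1) gives $\mathbb E[\phi_j\mid H_j]=0$, and hence $\mathbb E[z_t\phi_j]=0$ for $j>t$. Thus
$$h=\sum_t\mathbb E[w_tz_t(Q_t-V_t)]=\int_0^1\sum_t\mathbb E_u[C_tz_t(Q_t-V_t)]\,du.$$
The quantity $\mathbb E[Y\mid\mathcal F_t,A_t]-(Q_t-V_t)$ is $\mathcal F_t$-measurable, and $\mathbb E[z_t\mid\mathcal F_t]=0$. We may therefore replace $Q_t-V_t$ by $Y$, which gives (2). ∎

**Proof of Theorem 1.** Fix $S_1$, let $S_2=A_1$, pay $Y$ at step two, and then enter an absorbing state with zero reward. A redrawn Gaussian action differs from the factual one almost surely, so $w_1=1$ and $w_2=1/2$. Later steps contribute zero to (2).

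If the two actions had separate means $\theta_1,\theta_2$, the expected return would be $J(\Gamma\theta_1+(I-\Gamma)\theta_2)$. Differentiating at $\theta_1=\theta_2=\theta$ gives
$$\mathbb E[z_1Y]=\Gamma^\top\nabla J,\qquad \mathbb E[z_2Y]=(I-\Gamma)^\top\nabla J.$$
Hence $h=\frac12(I+\Gamma)^\top\nabla J=M\nabla J$.

For the last claim, take $d=1$, $M=-1$ and $R(x)=\mathbf 1\{x<0\}$. The argument of $R$ is $4A_2-3A_1\sim\mathcal N(\theta,25)$. The field $h=-J'$ is smooth, bounded and positive, so every solution tends to $+\infty$. ∎

### A.2 Bounds on the Update in an Arbitrary MDP

Here $z_t=A_t-q$. Write $F=1-J$ and $K=\sum_tA_t$.

#### A.2.1 Reduction to a Terminal Cost

We first show that it suffices to treat a nonnegative cost $c=c(S_{T+1})$, with
$$F=\mathbb E[c],\qquad h=\int_0^1\mathbb E_u\Big[c\sum_tC_t(q-A_t)\Big]du.\tag{5}$$
By (2) and $\mathbb E_u[C_tz_t]=0$, these formulas hold with $1-Y$ in place of $c$.

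Let $U_t(s)$ be the largest remaining reward that has positive probability from state $s$ at time $t$, with $U_{T+1}=0$. It does not depend on $\theta$. Define
$$c_0=1-U_1(S_1),\qquad c_j=U_j(S_j)-r_j-U_{j+1}(S_{j+1})\quad(1\le j\le T).$$
These variables are nonnegative and sum to $1-Y$.

Build a new finite MDP whose state includes an index $j$, drawn initially and uniformly from $\{0,\dots,T\}$. It follows the original dynamics until step $j$, when it enters an absorbing state recording the cost $(T+1)c_j$. For $j=0$ it starts in that state.

The indicators $C_t$ with $t\le j$ are unchanged. For $t>j$, we have $\mathbb E_u[c_jC_t(q-A_t)]=0$ in both MDPs, because $A_t$ is independent of $(c_j,C_t)$. Thus (5), evaluated in the new MDP, gives the original functions $F$ and $h$. No upper bound on $c$ will be needed.

#### A.2.2 Cancellation of Paths That Rejoin

Assume $F>0$, since otherwise $F$ and $h$ vanish identically. Generate the replay from independent variables $I_t\sim\mathrm{Bernoulli}(u)$ and $B_t\sim\mathrm{Bernoulli}(q)$. It takes $A'_t=A_t$ if $C_t=1$ and $I_t=0$, and takes $A'_t=B_t$ otherwise.

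Let $\widetilde{\mathbb P}$ have density $c/F$ with respect to $\mathbb P_u$. This density depends only on $\tau$. The variables $I_t,B_t$ therefore keep their law and remain independent of $\tau$, and the law of $K$ under $\widetilde{\mathbb P}$ does not depend on $u$.

Call $t$ a *split of type $a$* if $C_t=1$, $A_t=a$ and $A'_t\ne a$. Let $N_a$ count these splits. Since $(I_t,B_t)$ is independent of $(\tau,C_t)$,
$$\widetilde{\mathbb E}N_0=uq\,\widetilde{\mathbb E}\sum_tC_t(1-A_t)\le uqT,\qquad \widetilde{\mathbb E}N_1=u(1-q)\,\widetilde{\mathbb E}\sum_tC_tA_t.\tag{6}$$
Consequently,
$$\frac hF=\int_0^1\frac{g(u)}u\,du,\qquad g(u):=\widetilde{\mathbb E}[N_0-N_1].\tag{7}$$

A split is *final* if the states never agree afterward, up to and including time $T+1$. There is exactly one final split if $S'_{T+1}\ne S_{T+1}$, and none otherwise. Let $E_a$ be the event that there is a final split of type $a$.

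**Lemma 1.** *We have $g(u)=\widetilde{\mathbb P}(E_0)-\widetilde{\mathbb P}(E_1)$. In particular $|g(u)|\le1$. Moreover,*
$$g(u)\le2\min(uqT,1)-\widetilde{\mathbb E}\big[1-e^{-u(1-q)K}\big].\tag{8}$$

*Proof.* Under $\mathbb P_u$, the pair of trajectories is a Markov chain whose kernel is symmetric in the two copies. Indeed, at equal states the actions are one common draw with probability $1-u$ and independent draws otherwise. At unequal states they are independent. Both copies then use the same transition function and noise.

Fix $t<t'\le T+1$, and consider the event that $t$ is a split and $t'$ is the next time the states agree. Exchange the two paths between $t$ and $t'$. This involution preserves probability and the terminal cost, and it reverses the type of the split. All nonfinal splits therefore cancel in $g$, which proves the first claim.

For (8), consider the event that some $t$ has $(A_t,I_t,B_t)=(1,1,0)$. Its probability is at least $\widetilde{\mathbb E}[1-e^{-u(1-q)K}]$. The first such time is a split of type one unless some $j$ has $I_jB_j=1$, and this exception has probability at most $uqT$. Together with (6), this gives (8) with $2uqT$ as the first term. The version with first term $2$ follows from $g\le1$. ∎

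#### A.2.3 The Threshold for an Upward Update

**Lemma 2.** *Fix $\kappa\in(0,1)$ and $\chi,v>0$. If $q\le\chi/\sqrt T$ and $\widetilde{\mathbb P}(K<\kappa T)\le v/T$, then*
$$\frac hF\le2\log\frac{\chi}{\zeta(\kappa)}+o(1),$$
*where the error depends only on $T,\kappa,\chi,v$.*

*Proof.* Split the integral (7) at $u_0=T^{-3/4}$. By (8),
$$\int_0^{u_0}\frac{g(u)}u\,du\le2u_0\chi\sqrt T-\Big(1-\frac vT\Big)\operatorname{Ein}\big(u_0(1-q)\kappa T\big)=-\log(u_0\kappa T)-\gamma_E+o(1).\tag{9}$$

Now let $u\ge u_0$. Let $E_=$ be the event $S'_{T+1}=S_{T+1}$, and put $K'=\sum_tA'_t$. On $E_=$, exchanging the entire trajectories preserves the cost. Hence
$$\widetilde{\mathbb P}(E_=,\,K'<\kappa T)=\widetilde{\mathbb P}(E_=,\,K<\kappa T)\le v/T.$$
Also $K'\le\sum_tC_tA_t+\sum_tB_t$, and $\widetilde{\mathbb E}N_1=\widetilde{\mathbb E}N_0-g(u)\le uqT+1$. By (6),
$$\widetilde{\mathbb E}K'\le\frac{uqT+1}{u(1-q)}+qT=O(T^{3/4}).$$
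Markov's inequality now gives $\widetilde{\mathbb P}(E_=)=O(T^{-1/4})$.

The event $E_0$ requires a time with $A_t=0$ and $I_tB_t=1$. With $X=(1-\kappa)\chi\sqrt T/(1-q)$, it follows that
$$\widetilde{\mathbb P}(E_0)\le v/T+1-(1-uq)^{(1-\kappa)T}\le v/T+1-e^{-uX}.$$
By Lemma 1,
$$g(u)=2\widetilde{\mathbb P}(E_0)-1+\widetilde{\mathbb P}(E_=)\le2(1-e^{-uX})-1+O(T^{-1/4}).$$
Therefore
$$\int_{u_0}^1\frac{g(u)}u\,du\le2\log X+2\gamma_E+\log u_0+o(1).$$
Adding (9) gives $h/F\le\log\big(e^{\gamma_E}\chi^2(1-\kappa)^2/\kappa\big)+o(1)$, as claimed. ∎

### A.3 Proof of the Universal Bound in Theorem 2

#### A.3.1 Growth of a Small Cost

**Lemma 3.** *Uniformly over $\mathcal M_T$ and over intervals $[a,b]\subset(-\infty,\theta_*]$ on which $h>0$,*
$$\log\frac{F(b)}{F(a)}\le\Big(\log2-\frac14+o(1)\Big)T.$$

*Proof.* The actions are independent Bernoulli variables, independent of the initial state and transition noise. Thus $F(\theta)=(1-q)^T\sum_kf_ke^{k\theta}$ for constants $f_k\ge0$, and $\widetilde{\mathbb P}(K=k)$ is proportional to $f_ke^{k\theta}$. For $\mu(\theta)=\widetilde{\mathbb E}K$, this gives
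$$(\log F)'=\mu-qT\le\mu,\qquad \mu'=\widetilde{\operatorname{Var}}(K),\qquad 0\le\mu\le T.$$
Fix $\delta\in(0,1)$. By the mean value theorem, every interval $[\theta,\theta+\delta]$ contains a point $\theta'$ with
$$\mu(\theta')\ge\mu(\theta),\qquad\widetilde{\operatorname{Var}}_{\theta'}(K)\le T/\delta.\tag{10}$$

It suffices to prove the bound along an arbitrary sequence of MDPs and intervals with $T\to\infty$. Put $y=\theta+\frac12\log T$. Define $\nu_T(y)=\mu(\theta)/T$ if $a\le\theta\le b-\delta$, and $\nu_T(y)=0$ otherwise. Then
$$\frac1T\log\frac{F(b)}{F(a)}\le\delta+\int\nu_T(y)\,dy.\tag{11}$$
The function $\nu_T$ takes values in $[0,1]$ and vanishes above $y_*-\delta$, where $y_*=\log\zeta(1/2)$.

*Fixed $y$.* Let $\bar\kappa(y)=\zeta^{-1}(e^y)$, which is defined because $\zeta$ increases from $0$ to $\infty$. We claim that
$$\limsup_T\nu_T(y)\le\bar\kappa(y+\delta).\tag{12}$$
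Otherwise, along a subsequence, $\nu_T(y)\ge\kappa_2>\kappa_1>\bar\kappa(y+\delta)$ for some constants $\kappa_1,\kappa_2$. At the point $\theta'$ from (10), Chebyshev's inequality gives $\widetilde{\mathbb P}(K<\kappa_1T)=O(1/T)$. Lemma 2 with $\chi=e^{y+\delta}<\zeta(\kappa_1)$ then gives $h(\theta')<0$ for large $T$. This contradicts $\theta'\in[a,b]$.

*The left tail.* On $[a,b]$ we have $q\le1/2$ and $h>0$. Integrating (8) against $du/u$ therefore yields
$$\widetilde{\mathbb E}\log(1+K/2)\le2\int_0^1\min(Te^\theta,1/u)\,du.\tag{13}$$
By concavity, the left side is at least $(\mu/T)\log(1+T/2)$. The right side is at most $2Te^\theta$. So the range $\theta\le-\log T$ contributes at most $2/\log(1+T/2)=o(1)$ to $\int\nu_T$.

For $\theta\ge-\log T$ in $[a,b-\delta]$, apply (13) at the point $\theta'$ from (10). Its right side is $2\Lambda$, where $\Lambda=1+\log(Te^{\theta'})\le1+\log T$. By Markov's inequality, $K\le2e^{2\Lambda+1}$ with probability at least $1/(2\Lambda+1)$. Chebyshev's inequality then implies
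$$\mu(\theta')\le2e^{2\Lambda+1}+\sqrt{(2\Lambda+1)T/\delta}.$$
Hence $\nu_T(y)\le2e^{5+2y}+O_\delta(\sqrt{\log T/T})$ for $y\ge-\frac12\log T$. For every fixed $y_0$, the two estimates give
$$\limsup_T\int_{-\infty}^{y_0}\nu_T\,dy\le e^{5+2y_0}.$$

*Integration.* Apply the reverse Fatou lemma and (12) on $[y_0,y_*-\delta]$, and then let $y_0\to-\infty$. We obtain
$$\limsup_T\int\nu_T\,dy\le\int_{-\infty}^{y_*}\bar\kappa(y)\,dy=\int_0^{1/2}\kappa\Big(\frac1{2\kappa}+\frac1{1-\kappa}\Big)d\kappa=\log2-\frac14.$$
Letting $\delta\to0$ in (11) completes the proof. ∎

#### A.3.2 Joining the Two Ends

Suppose the flow moves from $a$ to $b\ne a$. After relabeling the actions if necessary, $a<b$. Since $h$ is smooth, the flow never reaches a zero of $h$, so $h>0$ on $[a,b]$.

Let $a'$ and $b'$ be the points of $[a,b]$ nearest to $\theta_*$ and $-\theta_*$, respectively. Either $a'=a$, or Lemma 3 applies to $[a,a']$.

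Relabeling the actions and also replacing $Y$ by $1-Y$ produces an MDP with update $h(-\theta)$ and expected cost $J(-\theta)$. So either $b'=b$, or Lemma 3 applies to this MDP on $[-b,-b']$. Together,
$$F(a)+J(b)\ge2^{-T}e^{T/4-o(T)}\big(F(a')+J(b')\big).\tag{14}$$

If $a'=b'$, the last factor equals one. Otherwise both points lie in $[\theta_*,-\theta_*]$. Let $P_\theta$ be the law of the action word. The conditional mean of $Y$ given that word lies in $[0,1]$ and does not depend on $\theta$. Therefore
$$F(a')+J(b')\ge\sum_x\min\{P_{a'}(x),P_{b'}(x)\}\ge\binom T{\lfloor T/2\rfloor}\big(q_*(1-q_*)\big)^{\lceil T/2\rceil}=2^Te^{T\theta_*/2-o(T)},$$
where $q_*$ has logit $\theta_*$. In both cases, (14) gives
$$1-\big(J(a)-J(b)\big)\ge e^{T/4+T\theta_*/2-o(T)}=\left(\frac{2e^{1-\gamma_E}-o(1)}T\right)^{T/4}.\tag{15}$$
The error is uniform over MDPs and flows. This proves the lower bound on $1-L_T$. ∎

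### A.4 Construction for Theorem 2

#### A.4.1 Updates on the Binary Tree

Let $S_t=(A_1,\dots,A_{t-1})$, and pay the whole return at the last step. For a word $x\in\{0,1\}^T$, write $|x|$ for its number of ones, called its *level*, and $\bar x$ for its complement.

Let $p_t=q$ if $x_t=0$ and $p_t=1-q$ if $x_t=1$. The replay agrees with $x$ until a redrawn action first differs, so
$$w_t=\int_0^1W_t(u)\,du,\qquad W_t(u)=\prod_{j<t}(1-up_j).$$
Define $\Psi_q(x)=\sum_tw_t(q-x_t)$. It has mean zero and satisfies $\Psi_{1-q}(\bar x)=-\Psi_q(x)$. By (2), the return $1-c(A_1,\dots,A_T)$ has update
$$h_c=\mathbb E[c\,\Psi_q]=-q(1-q)\sum_t\mathbb E[w_t\,\partial_tc].\tag{16}$$
Here $\partial_tc$ is the change in $c$ when $x_t$ is switched from zero to one. The second equality holds because $w_t$ does not depend on $x_t$.

**Lemma 4.** *Always $|\Psi_q(x)|\le1+\log T$. If $x$ begins with $n\ge1$ zeros, then*
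$$\Psi_q(x)\ge\log\frac{e^{\gamma_E}q^2n^2}{|x|+qT+2}.\tag{17}$$

*Proof.* We have $u(q-x_t)W_t=(-1)^{x_t}(W_t-W_{t+1})$. Telescoping gives
$$|\Psi_q|\le\int_0^1\frac{1-W_{T+1}}u\,du,\qquad \Psi_q\ge\int_0^1\frac{2(1-W_{n+1})-(1-W_{T+1})}u\,du.$$
For an integer $N\ge1$, the integral $\int_0^1(1-(1-u)^N)\,du/u$ is the $N$th harmonic number. It is at most $1+\log N$ and at most $\log(N+1)+\gamma_E$. The first claim follows from $W_{T+1}\ge(1-u)^T$.

For the second, $W_{n+1}\le e^{-uqn}$ and $\operatorname{Ein}(qn)\ge\log(qn)+\gamma_E$. Also, $1-up\ge(1-u)^p$ for $p\in[0,1]$, so $W_{T+1}\ge(1-u)^{\lceil|x|+qT\rceil}$. Substitution gives (17). ∎

#### A.4.2 The Cost Function

From now on, $T$ is sufficiently large. Set
$$\ell=\log T,\qquad \omega=\lceil\ell^2\rceil,\qquad m=\lfloor T/\ell^6\rfloor,\qquad q_1=\ell^7/\sqrt T.$$
Let $\Delta$ be the least integer with $(3q_1)^\Delta\le2^{-T}/T$. Define $k_1<k_2<k_3<k_4$ by
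$$k_4=\lfloor T/2\rfloor-\omega,\qquad k_3=k_4-\lfloor T/\ell^3\rfloor,\qquad k_2=k_3-\Delta,\qquad k_1=\lceil T/\ell\rceil.$$
Since $\log(1/(3q_1))\sim\ell/2$,
$$k_2=T/2-(2\log2+o(1))T/\ell.\tag{18}$$
For $k_1\le k\le k_2$, put
$$\rho_k=e^{1/\ell}\,\frac{\zeta(k/T)}{\sqrt T}=e^{1/\ell-\gamma_E/2}\frac{\sqrt k}{T-k}<1.$$
Let $a_k=2^{-T}\binom Tk$ for $k_2\le k<k_3$. Extend this sequence downward by $a_{k-1}=\rho_ka_k$ for $k_1<k\le k_2$. Define the cost as follows.

| Level $k$ of $x$ | Cost $c(x)$ |
|---|---|
| $k<k_1$ | $0$ |
| $k_1\le k<k_3$ | $a_k$ on the word $0^{T-k}1^k$, and zero elsewhere |
| $k_3\le k<k_4$ | constant on words beginning with $0^m$ and zero elsewhere, with level average $3^{-m}$ |
| $k_4\le k\le T-k_4$ | $(1+k/T-x_1)/2$ |
| $k>T-k_4$ | $1-c(\bar x)$ |

In the third row, the fraction of words beginning with $0^m$ is $\prod_{i=0}^{m-1}\frac{T-k-i}{T-i}\ge3^{-m}$. Hence $0\le c\le1$. The identity $c(\bar x)=1-c(x)$ holds on every level, so $h_c(-\theta)=h_c(\theta)$.

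The level averages $b_k$ of $c$ are nondecreasing. They vanish below $k_1$, and for $k_1<k\le k_2$,
$$b_{k-1}/b_k=\rho_k(T-k+1)/k=O(k^{-1/2})<1.$$
From $k_2$ to the middle level they take the values $2^{-T}$, $3^{-m}$ and $1/2$, in that order. Symmetry handles the upper half. Thus $F_c=\mathbb E[c]$ increases from zero to one, with
$$\frac{dF_c}{dq}=T\sum_{k=0}^{T-1}(b_{k+1}-b_k)\binom{T-1}kq^k(1-q)^{T-1-k}>0.$$

Every word below level $k_4$ with positive cost begins with $0^m$. Since $q_1^2m^2\sim T\ell^2$, Lemma 4 gives
$$\Psi_q(x)\ge1\qquad\text{whenever }q\ge q_1,\ |x|<k_4,\ c(x)>0.\tag{19}$$

#### A.4.3 Verification of the Update Direction

Let $\theta_0=\log\rho_{k_1}$. The corresponding probability $q_0$ has order $(T\ell)^{-1/2}$, so $q_0<q_1$. We prove that $h_c>0$ on $[\theta_0,0]$ by considering three ranges. Write $\beta_k=\mathbb P(K=k)$, so that $\beta_{k+1}/\beta_k=e^\theta(T-k)/(k+1)$.

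**Range I: $-1/\omega\le\theta\le0$.** Put $c^-(x)=c(x)\mathbf 1\{|x|<k_4\}$ and write
$$c(x)=c^0(x)+c^-(x)-c^-(\bar x).$$
The function $c^0$ agrees with $c$ on the central band $k_4\le|x|\le T-k_4$. It equals zero below the band and one above it. The last two terms contribute $\mathbb E_q[c^-\Psi_q]+\mathbb E_{1-q}[c^-\Psi_{1-q}]$ to (16), which is nonnegative by (19).

To evaluate $\partial_tc^0$, let $N\sim\mathrm{Binomial}(T-1,q)$ count the ones outside coordinate $t$.

- If $k_4\le N<T-k_4$, then $\partial_tc^0=\frac1{2T}-\frac12\mathbf 1\{t=1\}$. Call the probability of this case $P_{\rm in}$.
- If $N\in\{k_4-1,T-k_4\}$, then $|\partial_tc^0|\le1$.
- Otherwise, $\partial_tc^0=0$.

The first two cases cover $2\omega+O(1)$ consecutive values of $N$, and successive probabilities have ratio $e^{O(1/\omega)}$. These probabilities are therefore within a constant factor of one another. So the second case has probability $O(P_{\rm in}/\omega)$.

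Finally, $w_1=1$ and $w_t\le\int_0^1(1-uq)^{t-1}du\le3/t$. It follows from (16) that
$$h_c\ge q(1-q)P_{\rm in}\Big(\frac12-O(\ell/T)-O(\ell/\omega)\Big)>0.$$

**Range II: $q\ge q_1$ and $\theta\le-1/\omega$.** For $k\ge k_3$,
$$\beta_{k+1}/\beta_k\le\exp\big(-1/\omega+O(\ell^{-3})\big)\le e^{-1/(2\omega)}.$$
Use (19) below level $k_4$, and $|\Psi_q|\le1+\ell$ elsewhere. This gives
$$h_c\ge\beta_{k_3}\Big(3^{-m}-(1+\ell)\,T\,e^{-(k_4-k_3)/(2\omega)}\Big)>0,$$
because $(k_4-k_3)/(2\omega)\sim T/(2\ell^5)$, whereas $m\sim T/\ell^6$.

**Range III: $\theta\ge\theta_0$ and $q\le q_1$.** Let $F_k=\mathbb E[c\,\mathbf 1\{K=k\}]$. For $k_1<k\le k_2$,
$$\frac{F_k}{F_{k-1}}=\frac{e^\theta}{\rho_k},\qquad 0<\log\frac{\rho_k}{\rho_{k-1}}\le\frac1{2k_1}+\frac2T\le\frac\ell T.\tag{20}$$
Let $k^*$ be the largest $k\in[k_1,k_2]$ with $\rho_k\le e^\theta$. It maximizes $F_k$ on this interval.

For $k_1\le k\le k_2$, both $(qT+2)/k$ and $|\log q-\theta|$ are $O(\ell q_1)=o(1/\ell)$. Lemma 4 therefore gives, uniformly,
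$$\Psi_q(0^{T-k}1^k)\ge2(\theta-\log\rho_k)+\frac{2-o(1)}\ell.$$
Level $k^*$ thus contributes at least $F_{k^*}/\ell$ to $h_c$. Every level in $[k_1,k_2]$ with $\log\rho_k\le\theta+1/(2\ell)$ contributes a nonnegative amount.

Consider any other level $k\in[k_1,k_2]$. By (20), $k-k^*>T/(2\ell^2)$. In the product $F_k/F_{k^*}=\prod_{j=k^*+1}^ke^\theta/\rho_j$, all factors are below one, and the last $\lfloor T/(4\ell^2)\rfloor$ are at most $e^{-1/(4\ell)}$. Hence $F_k\le e^{-\Omega(T/\ell^3)}F_{k^*}$.

It remains to bound the levels above $k_2$. For $k\ge k_2$ we have $\beta_{k+1}/\beta_k\le3q_1$. Moreover, $F_k=2^{-T}\beta_k$ for $k_2\le k<k_3$, and $F_k\le\beta_k$ always. The choice of $\Delta$ gives
$$\sum_{k>k_2}F_k\le\big(6q_1+2\cdot2^T(3q_1)^\Delta\big)F_{k_2}\le(6q_1+2/T)F_{k^*}.\tag{21}$$
Combining these estimates,
$$h_c\ge F_{k^*}\Big(\frac1\ell-(1+\ell)\big(6q_1+2/T+Te^{-\Omega(T/\ell^3)}\big)\Big)>0.$$

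#### A.4.4 The Initial Cost

At $\theta_0$ we have $k^*=k_1$. By (21) and $a_{k_2}\le1$,
$$F_c(\theta_0)\le TF_{k_1}\le T\rho_{k_1}^{k_1}\prod_{k=k_1+1}^{k_2}\rho_k.$$
The function $\log\zeta$ is monotone and integrable on $(0,1/2]$, with
$$\int_0^{1/2}\log\zeta(\kappa)\,d\kappa=\frac{1-\gamma_E}4-\frac34\log2.$$
Also $k_1\log\zeta(k_1/T)=o(T)$. A Riemann sum and (18) now give
$$\log F_c(\theta_0)\le-\frac{k_2\ell}2+T\int_0^{1/2}\log\zeta(\kappa)\,d\kappa+o(T)=\frac T4\log\frac{2e^{1-\gamma_E}}T+o(T).\tag{22}$$

#### A.4.5 Extension to Every Initialization

The return $1+A_1-A_2$ has mean one at every $\theta$. Since $\mathbb Ew_2=1-q(1-q)$, its update is
$$q(1-q)(1-\mathbb Ew_2)=q^2(1-q)^2.\tag{23}$$
We mix in a small multiple of it. Set
$$\alpha_T=\frac{4(1+\ell)F_c(\theta_0)}{q_0^2},\qquad Y=(1-2\alpha_T)(1-c)+\alpha_T(1+A_1-A_2).$$
By (22), $0<\alpha_T\le((2e^{1-\gamma_E}+o(1))/T)^{T/4}$. In particular, $Y\in[0,1]$. By linearity,
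$$J=(1-2\alpha_T)(1-F_c)+\alpha_T,\qquad h=(1-2\alpha_T)h_c+\alpha_Tq^2(1-q)^2.$$
Thus $J'<0$ everywhere, and $J$ has limits $1-\alpha_T$ and $\alpha_T$. The update $h$ is even and is positive on $[\theta_0,0]$.

Now let $\theta<\theta_0$. The ratio $F_c/q^2$ is a nonnegative combination of terms $q^{k-2}(1-q)^{T-k}$ with $k\ge k_1$. Each term increases on $(0,q_0]$, because $q_0<(k_1-2)/(T-2)$. Therefore
$$|h_c(\theta)|\le(1+\ell)F_c(\theta)\le\alpha_Tq^2/4<\alpha_Tq^2(1-q)^2.$$
Hence $h>0$ on all of $\mathbb R$.

Every solution of the flow now tends to $+\infty$, so $L_T\ge1-2\alpha_T$. Together with (15), this proves (3) and the stated asymptotics of $\alpha_T$. ∎

### A.5 Short Horizons and Sampled Updates

**Proof of Proposition 2.** For $T\ge3$, use the binary tree with
$$Y=\frac{8+7A_1-7A_2-\operatorname{maj}(A_1,A_2,A_3)}{15}\in[0,1].$$
Then $J'=-6q^2(1-q)^2/15<0$. Each of the three coordinate differences of majority is nonnegative and has mean $2q(1-q)$. Equations (16) and (23), with $w_t\le1$, give $h\ge(7-6)q^2(1-q)^2/15>0$.

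For $T=1$, we have $h=J'$. For $T=2$, the second states can differ only if the first action was redrawn and changed. Hence $\mathbb E[1-w_2]\le q(1-q)$, and
$$|h-J'|\le\mathbb E[1-w_2]\;\mathbb E|z_2|\le2q^2(1-q)^2.$$
If $hJ'<0$ everywhere, then $|J'|\le|h-J'|$, so $|dJ/dq|\le2q(1-q)$. But $dJ/dq$ is affine in $q$. It vanishes at both endpoints and hence identically, a contradiction. ∎

**Proof of Corollary 1.** In each task, $h$ is continuous and positive, and $J$ is decreasing. Write
$$\theta_n=\theta_0+\sum_{i<n}\eta_ih(\theta_i)+\sum_{i<n}\eta_i\big(\widehat U_i-h(\theta_i)\big),$$
where $\theta_0$ now denotes the initialization. The last sum is an $L^2$-bounded martingale and converges almost surely. The first sum increases, so $\theta_n$ has a limit in $(-\infty,+\infty]$.

At a finite limit, $h(\theta_n)$ would converge to a positive number, and the first sum would diverge. Hence $\theta_n\to+\infty$ and $J(\theta_n)\to\inf_\theta J(\theta)$ almost surely. ∎
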